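\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{The Slowest and Fastest Matrices for Kaczmarz and Gauss-Seidel Algorithms with Volume Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Randomized Kaczmarz and Gauss-Seidel algorithms multiply the error by a sequence of random orthogonal projectors. Under volume sampling, the spectrum of the system determines that of the expected projector, but it does not determine the error. We ask which matrices with a given spectrum are the slowest and the fastest. For a rotation-invariant initial error, we prove that the diagonal matrix is the slowest at every block size, at every iteration and in every integer moment of the squared error. In mean square, no matrix with the same spectrum is more than twice as fast, and the factor two is optimal. Single runs from a Gaussian start obey the same two-sided bound with exponential tails. We also give a spectral lower bound on the cumulative error and on the asymptotic rate. A matrix built from sign patterns attains it exactly for blocks of size one, and asymptotically for larger blocks.
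\end{abstract}

\section{Introduction}

Randomized projection algorithms for a linear system $Ax=b$ are usually judged by one number, the smallest eigenvalue of the expected projector. For single rows or coordinates this spectral gap was computed by \citet{sv} and \citet{ll}. For blocks of size $n$ drawn according to their squared volumes, \citet{ebk} describe the whole expected projector. Its eigenvalues come from those of the system through the Faddeev--LeVerrier recursion, and they move towards their mean as $n$ grows. Closely related formulas appear in \citep{rk,mdk,xxz}.

The resulting convergence guarantee uses only the smallest of these eigenvalues. The others govern the expected iterate \citep{gr}, and they are known to matter in early iterations \citep{dr}. The expected \emph{squared} error is harder, because the projectors do not commute. Its exact formula involves an $N^2\times N^2$ matrix that depends on the individual rows \citep{awl}. It reduces to a recursion on eigenvalues in special models, such as stochastic gradient descent with Gaussian rows \citep{dabr}. For general rows, \citet{dd} bound the residual from the worst initial vector by an eigenvalue recursion.

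These results leave open how differently two systems with the same spectrum can converge. We answer this by identifying the extreme systems. The slowest is the diagonal one, on which the algorithm is a coupon collector. This gives the best possible spectral upper bound on the entire error curve and on its higher moments, and the bound involves every eigenvalue of the expected projector. At the other extreme, the rows are spread evenly over the eigenvectors.

The comparison rests on the fact that volume sampling fixes the expectation of every minor of the projector. The minors of a given order form another random orthogonal projector, and we apply a rearrangement inequality to each of these.

\section{Products of Random Projectors}

For Kaczmarz, let $A\in\mathbb{R}^{M\times N}$ have rank $N$, let $Ax_\star=b$, and put $V=A$ and $z_k=x_k-x_\star$. For Gauss-Seidel, let $A$ be positive definite, and put $V=A^{1/2}$ and $z_k=A^{1/2}(x_k-x_\star)$. In both cases an iteration selects a set $S$ of rows of $V$ and multiplies the error by $R=I-P$, where $P$ is the orthogonal projector onto the span of those rows. Thus
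\[
z_k=\Pi_kz_0,\qquad \Pi_k:=R_k\cdots R_1,
\]
where the $R_i$ are independent copies of $R$, also independent of $z_0$.

By the \emph{spectrum} of the system we mean the eigenvalues $0<\lambda_1\le\dots\le\lambda_N$ of $V^TV$. We work in an orthonormal eigenbasis, so that $V^TV=\Lambda:=\diag(\lambda)$. The \emph{diagonal system} is $V=\Lambda^{1/2}$.

\subsection{Convergence Rate}

If $\E z_0z_0^T=I$, then $\E\norm{z_k}^2=\E\norm{\Pi_k}_F^2$. This case arises in kernel ridge regression. Under the Gaussian process model the right-hand side is $b\sim\mathcal N(0,A)$, so Gauss-Seidel started at zero has $z_0\sim\mathcal N(0,I)$.

Besides this error curve, we consider the discounted cumulative error and the asymptotic rate,
\[
L_\theta:=\sum_{k\ge0}\theta^k\,\E\norm{\Pi_k}_F^2\quad(0<\theta\le1),
\qquad
\rho:=\lim_{k\to\infty}\left(\E\norm{\Pi_k}_F^2\right)^{1/k}.
\]
All three are governed by the map $\T(Z):=\E[RZR]$, since $\E\norm{\Pi_k}_F^2=\Tr\T^k(I)$. For the Frobenius inner product $\langle\cdot,\cdot\rangle$, this map is an average of orthogonal projections. It is therefore self-adjoint and positive semidefinite, and the limit $\rho$ exists.

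\subsection{Volume Sampling}

Fix a block size $1\le n\le N-1$, and let $e_j$ be the $j$th elementary symmetric polynomial. Volume sampling draws an $n$-set $S$ with probability $\det(V_SV_S^T)/e_n(\lambda)$, where $V_S$ consists of the rows in $S$.

On the diagonal system it draws $J\subset\{1,\dots,N\}$ with probability $\prod_{i\in J}\lambda_i/e_n(\lambda)$ and erases those coordinates of the error. This is a coupon collector, as noted for single rows by \citet{nutini}. Writing $\lambda_{-K}$ for the spectrum without the entries indexed by $K$, the probability that $J$ misses $K$ is
\[
d_K:=\frac{e_n(\lambda_{-K})}{e_n(\lambda)}.
\]
We abbreviate $d_i=d_{\{i\}}$, $d_{il}=d_{\{i,l\}}$ and $D=\diag(d_i)$. Let $\xi_i$ indicate that $i$ is missed by $k$ independent copies of $J$, and set
\[
U_k:=\sum_i\xi_i,\qquad m_k:=\E U_k=\sum_i d_i^k.
\]
In this notation the formula of \citet{ebk} reads $\E P=I-D$, and the spectral gap is $\tau_n=1-d_1$.

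\section{Results}

We show that every system with spectrum $\lambda$ satisfies
\begin{equation}\label{eq:band}
m_{2k}\ \le\ \E\norm{\Pi_k}_F^2\ \le\ m_k\qquad\text{for all }k.
\end{equation}
The lower bound is Jensen's inequality applied to the expected iterate. The new part is the upper bound, which replaces $N(1-\tau_n)^k$ and is attained by the diagonal system. For Gauss-Seidel and $k\ge3$, only diagonal matrices attain it. Together the bounds say that $2k$ iterations on any system do at least as well as $k$ iterations on any other system with the same spectrum. Section~\ref{sec:examples} shows that the factor two is optimal for every $n$.

The diagonal system also maximizes every integer moment of $\norm{z_k}^2$ when $z_0$ is rotation invariant (Theorem~\ref{thm:slow}). For a standard Gaussian $z_0$, a single run lies between $(1-\delta)m_{2k}$ and $(1+\delta)m_k$ at iteration $k$, except with probability exponentially small in $\delta^2m_{2k}$ (Theorem~\ref{thm:runs}). Both statements can fail for other sampling rules with the same expected projector.

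The fast extreme is described by the symmetric $N\times N$ matrix $\Gamma$ with entries
\begin{equation}\label{eq:gamma}
\Gamma_{ii}=d_i^2,\qquad \Gamma_{il}=d_id_l-d_{il}\quad(i\ne l),
\end{equation}
which depends only on $\lambda$ and $n$. We prove (Theorem~\ref{thm:fast}) that
\begin{equation}\label{eq:fast}
L_\theta\ge\one^T(I-\theta\Gamma)^{-1}\one,\qquad \rho\ge\lambda_{\max}(\Gamma).
\end{equation}
These bounds are matched by the \emph{sign system}, the Kaczmarz system whose $2^N$ rows are
\[
2^{-N/2}\left(\pm\sqrt{\lambda_1},\dots,\pm\sqrt{\lambda_N}\right).
\]
For $n=1$ it gives equality for every spectrum. For $n>1$ it matches the bounds on $L_\theta$ and on $1-\rho$ up to a factor $1-\eta$, where
\begin{equation}\label{eq:eta}
\eta:=9\sqrt r\,(1+2nr),\qquad r:=\lambda_N/\omega,\qquad \omega:=\lambda_1+\dots+\lambda_{N-n+1}.
\end{equation}
For instance, $\eta=O(N^{-1/2})$ whenever $r=O(1/N)$, however small $\lambda_1$ is.

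\section{Comparison of Systems With the Same Spectrum}

We begin with three lemmas, then treat the slowest system, single runs and the fastest system in turn.

\subsection{Minors and Rearrangement of Projectors}

The first lemma collects standard facts about the diagonal system.

\begin{lemma}\label{lem:diag}
Let $\alpha=e_{n-1}(\lambda)/e_n(\lambda)$.
\begin{enumerate}
\item[(a)] We have $1>d_1\ge\dots\ge d_N>0$, and $d_i=d_l$ exactly when $\lambda_i=\lambda_l$.
\item[(b)] We have $n/\Tr\Lambda\le\alpha\le n/\omega$ and $\alpha\lambda_i/(1+\alpha\lambda_i)\le1-d_i\le\alpha\lambda_i$.
\item[(c)] If $f_1,\dots,f_N\ge0$ are all nondecreasing or all nonincreasing, then $\E\prod_if_i(\xi_i)\le\prod_i\E f_i(\xi_i)$. In particular, $d_{il}\le d_id_l$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $1\le n\le N-1$ and
\[
d_i-d_l=(\lambda_l-\lambda_i)\,e_{n-1}(\lambda_{-\{i,l\}})/e_n(\lambda).
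\]

The bounds on $\alpha$ follow from $ne_n(\lambda)=\sum_{|K|=n-1}\left(\prod_{l\in K}\lambda_l\right)\sum_{i\notin K}\lambda_i$. Next write $e'_j=e_j(\lambda_{-\{i\}})$, with $e'_{-1}=0$. Then
\[
1-d_i=\frac{\lambda_ie'_{n-1}}{e'_n+\lambda_ie'_{n-1}},
\qquad
\alpha=\frac{e'_{n-1}+\lambda_ie'_{n-2}}{e'_n+\lambda_ie'_{n-1}},
\]
so $1-d_i\le\alpha\lambda_i$. Newton's inequality $e'_ne'_{n-2}\le(e'_{n-1})^2$ gives $\alpha\le e'_{n-1}/e'_n$, which yields the lower bound.

The indicator vector of $J$ is a vector of independent Bernoulli variables conditioned on their sum. Such a vector is negatively associated \citep{jp,djr}. Negative association is preserved by joining independent families and by applying nonincreasing functions to disjoint groups of variables, and it implies the product inequality in (c) \citep{jp}. Hence that inequality holds for the $\xi_i$.
\end{proof}

Let $C_j(X)$ be the $j$th compound of $X$, the matrix of its $j\times j$ minors. Recall that $C_j(XY)=C_j(X)C_j(Y)$, that $C_j(X^T)=C_j(X)^T$, and that $\det(I+X)=\sum_{j=0}^N\Tr C_j(X)$. In particular, $C_j(R)$ is an orthogonal projector.

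The next lemma is a variant of known results on expected minors under determinantal sampling \citep{kl,dlm}. We give a direct proof.

\begin{lemma}[Expected Minors]\label{lem:minors}
For every system with $V^TV=\Lambda$ and every $j$,
\[
\E\,C_j(R)=D_j:=\diag(d_K)_{|K|=j},\qquad\text{and hence}\qquad \E\,C_j(\Pi_k)=D_j^k.
\]
\end{lemma}
\begin{proof}
Let $X$ be any $N\times N$ matrix. If the rows in $S$ are independent, then $P=V_S^T(V_SV_S^T)^{-1}V_S$, and so
\[
\det(V_SV_S^T)\det(I+PX)=\det\left(V_S(I+X)V_S^T\right).
\]
If they are dependent, both sides vanish. Summing over $S$ gives
\[
e_n(\lambda)\,\E\det(I+PX)=\Tr C_n\left(V(I+X)V^T\right)=\Tr C_n\left(\Lambda(I+X)\right),
\]
which depends on $V$ only through $\Lambda$. When $I+X$ is invertible,
\[
\det(I+RX)=\det\left(I-PX(I+X)^{-1}\right)\det(I+X).
\]
Therefore the polynomial $\E\det(I+RX)=\sum_j\Tr\left(\E[C_j(R)]\,C_j(X)\right)$ also depends only on $\Lambda$. Distinct minors of $X$ share no monomial, so they are linearly independent. Thus $\E\,C_j(R)$ depends only on $\Lambda$, and on the diagonal system it equals $D_j$. The formula for $\Pi_k$ follows by independence.
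\end{proof}

The third lemma holds for any sampling rule. It is a noncommutative analogue of the inequality of \citet{hoffman}, which bounds the sum of the entries of the $k$th power of a symmetric nonnegative matrix by the sum of the $k$th powers of its row sums. The reduction to projectors is the method used for Hadamard products by \citet{ahj}.

\begin{lemma}[Rearrangement]\label{lem:rearr}
Let $Q$ be a random orthogonal projector, and let $\T_Q(Z)=\E[QZQ]$. Let $X$ and $Y$ be positive semidefinite. If $x_i$, $y_i$ and $q_i$ are the eigenvalues of $X$, $Y$ and $\E Q$ in nonincreasing order, then for $k\ge1$,
\[
\Tr\left(Y\,\T_Q^k(X)\right)\le\sum_ix_iy_iq_i^k.
\]
\end{lemma}
\begin{proof}
Let $E$ and $F$ be orthogonal projectors of ranks $a$ and $b$. By Ky Fan's maximum principle,
\[
\Tr(F\,\T_Q(E))\le\Tr\T_Q(E)=\Tr(E\,\E Q)\le q_1+\dots+q_a.
\]
The left side is symmetric in $E$ and $F$, so it is at most $\sum_{i\le\min(a,b)}q_i$. Write $X=\sum_a(x_a-x_{a+1})E_a$, where $E_a$ projects onto the first $a$ eigenvectors and the eigenvalue after the last is taken to be zero. Expand $Y$ in the same way. Summing the bound for projectors proves the case $k=1$.

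Let $x'_i$ be the eigenvalues of $\T_Q(X)$ in nonincreasing order. Applying the case $k=1$ with $Y$ a spectral projector of $\T_Q(X)$ gives $\sum_{i\le b}x'_i\le\sum_{i\le b}x_iq_i$ for every $b$. The weights $y_iq_i^{k-1}$ are nonnegative and nonincreasing. Induction on $k$ and summation by parts therefore give
\[
\Tr\left(Y\,\T_Q^{k-1}(\T_Q(X))\right)\le\sum_ix'_iy_iq_i^{k-1}\le\sum_ix_iy_iq_i^k.\qedhere
\]
\end{proof}

\begin{corollary}[Arbitrary Initial Error]
If $\E z_0z_0^T$ has eigenvalues $c_1\ge\dots\ge c_N$, then $\E\norm{z_k}^2\le\sum_ic_id_i^k$. The diagonal system with $\E z_0z_0^T=\diag(c)$ gives equality.
\end{corollary}
\begin{proof}
Take $Q=R$, $X=\E z_0z_0^T$ and $Y=I$. On the diagonal system, coordinate $i$ survives with probability $d_i^k$.
\end{proof}

For a deterministic $z_0$ this is the usual bound $(1-\tau_n)^k\norm{z_0}^2$.

\subsection{The Slowest System}

Let $s=(s_1,\dots,s_N)\in[0,1]^N$ be the squared singular values of $\Pi_k$. On the diagonal system they are the indicators $\xi=(\xi_1,\dots,\xi_N)$, up to order.

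\begin{theorem}[Slowest System]\label{thm:slow}
Every system with spectrum $\lambda$ has the following properties for all $k\ge1$.
\begin{enumerate}
\item[(a)] For every $j$,
\[
\E\binom{U_{2k}}{j}\le\E\,e_j(s)\le\E\binom{U_k}{j}.
\]
The case $j=1$ is \eqref{eq:band}.
\item[(b)] For every symmetric polynomial $F$ with nonnegative coefficients, $\E F(s)\le\E F(\xi)$. In particular, if $p$ is a positive integer and $z_0$ is rotation invariant with $\E\norm{z_0}^{2p}<\infty$, then the diagonal system maximizes $\E\norm{z_k}^{2p}$.
\item[(c)] For any given $k\ge3$, the equality $\E\norm{\Pi_k}_F^2=m_k$ holds if and only if every nonzero row of $V$ is an eigenvector of $V^TV$. For Gauss-Seidel this means that $A$ is diagonal.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We have
\[
e_j(s)=\norm{C_j(R_k)\cdots C_j(R_1)}_F^2,
\qquad
\E\binom{U_k}{j}=\sum_{|K|=j}d_K^k=\Tr D_j^k.
\]
Apply Lemma~\ref{lem:rearr} with $Q=C_j(R)$ and $X=Y=I$. Since $\E Q=D_j$ by Lemma~\ref{lem:minors}, this gives $\E\,e_j(s)\le\Tr D_j^k$. Jensen's inequality gives $\E\,e_j(s)\ge\norm{\E\,C_j(\Pi_k)}_F^2=\Tr D_j^{2k}$.

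(b) Replace every positive exponent in $F$ by one. The result is symmetric and multilinear, so it equals $\sum_jc_je_j$ with $c_j\ge0$. It dominates $F$ on $[0,1]^N$ and agrees with $F$ on $\{0,1\}^N$. By (a),
\[
\E F(s)\le\sum_jc_j\,\E\,e_j(s)\le\sum_jc_j\,\E\,e_j(\xi)=\E F(\xi).
\]
For a rotation-invariant $z_0$, the conditional expectation of $\norm{z_k}^{2p}$ given $\Pi_k$ is $\E_{z_0}\left(\sum_is_iz_{0,i}^2\right)^p$. This is a polynomial of the required kind.

(c) Since $\T(I)=D$ and $\T$ is self-adjoint,
\[
\Tr\T^3(I)=\langle D,\T(D)\rangle=\E\Tr(DRDR)=m_3-\tfrac12\E\norm{RD-DR}_F^2.
\]
Let $y_i$ be the eigenvalues of $\T^3(I)$ in nonincreasing order. Lemma~\ref{lem:rearr} shows that the partial sums of $d_i^3-y_i$ are nonnegative, and that $\Tr\T^k(I)\le\sum_iy_id_i^{k-3}$. Summation by parts yields
\[
m_k-\E\norm{\Pi_k}_F^2\ \ge\ \sum_id_i^{k-3}(d_i^3-y_i)\ \ge\ \tfrac12\,d_N^{k-3}\,\E\norm{RD-DR}_F^2.
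\]
Equality in the upper bound thus forces every sampled projector to commute with $D$, and hence with $\Lambda$ by Lemma~\ref{lem:diag}(a). So the span of any $n$ independent rows is invariant under $\Lambda$.

Extend a nonzero row $a$ to a basis of $\mathbb{R}^N$ consisting of rows. Because $n\le N-1$, the line through $a$ is the intersection of the spans of the $n$-subsets of this basis that contain $a$. The line is therefore invariant, and $a$ is an eigenvector.

Conversely, if all nonzero rows are eigenvectors, then every $R$ commutes with $D$, and $\T^k(I)=D^k$. Finally, a row of $A^{1/2}$ is an eigenvector of $A$ exactly when the corresponding coordinate vector is one.
\end{proof}

\subsection{Single Runs}

The upper tail of the error follows from Theorem~\ref{thm:slow}. For the lower tail we use a positive determinant whose expectation is known exactly from Lemma~\ref{lem:minors}.

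\begin{theorem}[Concentration]\label{thm:runs}
Let $z_0\sim\mathcal N(0,I)$ and $0<\delta\le1$. For every system with spectrum $\lambda$ and every $k\ge1$,
\begin{align*}
\Pr\left(\norm{z_k}^2\ge(1+\delta)m_k\right)&\le \exp(-\delta^2m_k/12),\\
\Pr\left(\norm{z_k}^2\le(1-\delta)m_{2k}\right)&\le2\exp(-\delta^2m_{2k}/64).
\end{align*}
\end{theorem}
\begin{proof}
Given $\Pi_k$, the variable $\norm{z_k}^2$ has the law of $\sum_is_ig_i^2$ with independent standard Gaussians $g_i$.

For $0<t\le1/4$, put $c=(1-2t)^{-1/2}-1$, so that $c\le t+3t^2$. Convexity gives $(1-2ts_i)^{-1/2}\le1+cs_i$. By Theorem~\ref{thm:slow}(b) and Lemma~\ref{lem:diag}(c),
\[
\E\exp\left(t\norm{z_k}^2\right)\le\E\prod_i(1+cs_i)\le\E\prod_i(1+c\xi_i)\le\exp(cm_k).
\]
Markov's inequality with $t=\delta/6$ proves the first bound.

For the second, write $m=m_{2k}$, $f=\norm{\Pi_k}_F^2$ and $X=D^k\Pi_k$. Cauchy--Schwarz gives $\Tr X\le\sqrt{mf}$. Since $X$ is a contraction, $|\Tr X^p|\le\norm{X}_F^2\le f$ for $p\ge2$. Hence for $0<t\le1/2$,
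\begin{equation}\label{eq:det}
\det(I-tX)=\exp\Big(-\sum_{p\ge1}\frac{t^p}{p}\Tr X^p\Big)\ge\exp\left(-t\sqrt{mf}-t^2f\right)>0.
\end{equation}
On the other hand, Lemmas~\ref{lem:minors} and~\ref{lem:diag}(c) give
\[
\E\det(I-tX)=\sum_K(-t)^{|K|}d_K^k\prod_{i\in K}d_i^k
=\E\prod_i(1-td_i^k\xi_i)\le\prod_i(1-td_i^{2k})\le e^{-tm}.
\]
If $f\le(1-\delta/2)m$, then \eqref{eq:det} is at least $\exp(-t(1-\delta/4)m-t^2m)$. Markov's inequality with $t=\delta/8$ shows that this event has probability at most $\exp(-\delta^2m/64)$.

Now condition on a value of $\Pi_k$ with $f>(1-\delta/2)m$. We have
\[
\E\left[\exp\left(-t\norm{z_k}^2\right)\mid\Pi_k\right]=\prod_i(1+2ts_i)^{-1/2}\le\exp\left(-(t-t^2)f\right).
\]
The conditional probability that $\norm{z_k}^2\le(1-\delta)m$ is therefore at most $\exp(-t\delta m/2+t^2m)$. At $t=\delta/4$ this equals $\exp(-\delta^2m/16)$. Adding the two probabilities completes the proof.
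\end{proof}

\subsection{The Fastest System}

Minors of order two split the quadratic form of $\T$ on diagonal matrices into a part fixed by the spectrum and a variance.

\begin{lemma}\label{lem:split}
For every system and every $Z=\diag(z)$,
\[
\langle Z,\T(Z)\rangle=z^T\Gamma z+\Var\Tr(PZ).
\]
Moreover, $\Gamma$ has nonnegative entries and $\Gamma\preceq D$.
\end{lemma}
\begin{proof}
Apply $\Tr X^2=(\Tr X)^2-2\Tr C_2(X)$ to $X=RZ$. By Lemma~\ref{lem:minors},
\[
\E\Tr(RZRZ)=\Var\Tr(RZ)+\Big(\sum_id_iz_i\Big)^2-\sum_{i\ne l}d_{il}z_iz_l,
\]
which is the stated identity. The entries of $\Gamma$ are nonnegative by Lemma~\ref{lem:diag}(c). Since $J$ misses exactly $N-n$ indices, row $i$ of $\Gamma$ sums to $(N-n)d_i-(N-n-1)d_i=d_i$. Thus $D-\Gamma$ is a graph Laplacian and is positive semidefinite.
\end{proof}

We next show that the variance is small on the sign system.

\begin{lemma}\label{lem:var}
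Let $\eta$ and $r$ be as in \eqref{eq:eta}, with $r\le1$. On the sign system, every $Z=\diag(z)$ satisfies
\[
\Var\Tr(PZ)\le\eta\,z^T(I-D)z.
\]
For $n=1$ the variance is zero, with no condition on $r$.
\end{lemma}
\begin{proof}
For $n=1$, every row gives $P_{ii}=\lambda_i/\Tr\Lambda$, so $\Tr(PZ)$ is constant.

In general, let $S'$ be obtained from $S$ by deleting a uniformly random element. The chain that deletes an element and redraws it from its conditional law has spectral gap at least $1/n$. This holds for every strongly log-concave distribution on $n$-sets, including volume sampling \citep[Theorem 1.1]{alov}. Equivalently, every function $\phi$ satisfies
\begin{equation}\label{eq:poincare}
\Var\phi(S)\le n\,\E\Var(\phi(S)\mid S').
\end{equation}

\emph{The conditional variance.} Fix $S'$. Let $P'$ project onto its span, and put $R'=I-P'$, $B=R'\Lambda R'$ and $W=\Tr B$. Then $W\ge\omega$ by Ky Fan's principle. Let $\varepsilon$ be a uniform sign vector, and put $y=R'\Lambda^{1/2}\varepsilon$ and $w=\norm y^2$. The sign pattern of the remaining row has density $w/W$ with respect to the law of $\varepsilon$, and $P=P'+yy^T/w$.

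Set
\[
Z_0=Z-\frac{\Tr(BZ)}{W}I,\qquad q=y^TZ_0y,\qquad h=y^TZ_0^2y,\qquad\sigma=\Tr(BZ_0^2).
\]
Then $\E_\varepsilon q=0$ and $\sigma\le\Tr(BZ^2)$. With the convention $q^2/w=0$ when $w=0$,
\[
\Var(\Tr(PZ)\mid S')=\E_\varepsilon[q^2/w]/W.
\]
For a symmetric $C$ we have $\Var(\varepsilon^TC\varepsilon)\le2\norm C_F^2$. Hence $\Var_\varepsilon(y^TXy)\le2\Tr(BXBX)$ for every symmetric $X$. This trace is at most $\lambda_N\Tr(BX^2)$, and it is also at most $(\Tr BX)^2$ when $X\succeq0$. Therefore
\[
\E_\varepsilon q^2\le2\lambda_N\sigma,\qquad
\E_\varepsilon h^2\le3\sigma^2,\qquad
\E_\varepsilon(1-w/W)^2\le2r.
\]
Cauchy--Schwarz gives $q^2/w\le h$, and so
\[
\frac{q^2}{w}=\frac{q^2}{W}+\frac{q^2}{w}\Big(1-\frac wW\Big)\le\frac{q^2}{W}+h\,\Big|1-\frac wW\Big|.
\]
Taking expectations and using $r\le1$, we obtain
\begin{equation}\label{eq:condvar}
\Var(\Tr(PZ)\mid S')\le\left(2r+\sqrt{6r}\right)\frac{\sigma}{W}\le\frac92\sqrt r\;\frac{\Tr(BZ^2)}{W}.
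\end{equation}

\emph{Averaging over $S'$.} Since $P'\preceq P$,
\[
\Tr(BZ^2)=\norm{\Lambda^{1/2}(I-P')Z}_F^2\le2\Tr(\Lambda Z^2)+2\lambda_N\Tr(PZ^2).
\]
The probability of $S'$ is $\det(V_{S'}V_{S'}^T)\,W/(ne_n(\lambda))$, so $n\,\E[1/W]=\alpha$. Lemma~\ref{lem:diag}(b) gives $\alpha\lambda_i\le(1+nr)(1-d_i)$. Using also $\lambda_N/W\le r$ and $\E P=I-D$, we find
\[
n\,\E\frac{\Tr(BZ^2)}{W}\le\left(2(1+nr)+2nr\right)z^T(I-D)z.
\]
Combining this with \eqref{eq:poincare} and \eqref{eq:condvar} proves the lemma.
\end{proof}

\begin{theorem}[Fastest System]\label{thm:fast}
Every system with spectrum $\lambda$ satisfies \eqref{eq:fast} for all $0<\theta\le1$. For $n=1$ the sign system gives equality in both bounds. For any $n$ with $\eta<1$, the sign system satisfies
\[
L_\theta\le\frac{\one^T(I-\theta\Gamma)^{-1}\one}{1-\eta},
\qquad
1-\rho\ge(1-\eta)\left(1-\lambda_{\max}(\Gamma)\right).
\]
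\end{theorem}
\begin{proof}
We have $\langle Z,\T(Z)\rangle=\E\norm{RZR}_F^2\le\E\norm{RZ}_F^2\le d_1\norm Z_F^2$. So $\mathrm{Id}-\theta\T$ is positive definite, and
\[
L_\theta=\langle I,(\mathrm{Id}-\theta\T)^{-1}I\rangle=\max_Z\left\{2\Tr Z-\norm Z_F^2+\theta\langle Z,\T(Z)\rangle\right\}.
\]
Restricting to diagonal $Z$ and applying Lemma~\ref{lem:split} gives
\[
L_\theta\ge\max_z\left\{2\,\one^Tz-z^T(I-\theta\Gamma)z\right\}=\one^T(I-\theta\Gamma)^{-1}\one.
\]
Next let $z$ be a nonnegative unit eigenvector of $\Gamma$ for $\lambda_{\max}(\Gamma)$, and let $Z=\diag(z)$. Then $0\preceq Z\preceq I$. The map $\T$ preserves the semidefinite order and has nonnegative eigenvalues, so
\[
\langle I,\T^k(I)\rangle\ge\langle Z,\T^k(Z)\rangle\ge\langle Z,\T(Z)\rangle^k\ge\lambda_{\max}(\Gamma)^k.
\]
This proves \eqref{eq:fast}.

On the sign system, conjugation by any diagonal sign matrix preserves the law of $R$. For diagonal $Z$, the matrix $\T(Z)$ thus commutes with all diagonal sign matrices, and so it is diagonal. Let $G$ be the symmetric $N\times N$ matrix representing $\T$ on diagonal matrices. Then $\E\norm{\Pi_k}_F^2=\one^TG^k\one$.

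By Lemmas~\ref{lem:split} and~\ref{lem:var}, $G=\Gamma$ when $n=1$. If $\eta<1$, then $r<1$, and the same lemmas give
\[
0\preceq G\preceq\Gamma+\eta(I-D)\preceq\Gamma+\eta(I-\Gamma).
\]
Since $\theta(I-\Gamma)\preceq I-\theta\Gamma$, it follows that $I-\theta G\succeq(1-\eta)(I-\theta\Gamma)$. Inverting gives the bound on $L_\theta$. Taking $\theta=1$ and using $\rho\le\lambda_{\max}(G)$ gives the bound on $\rho$.
\end{proof}

For the algorithms of \citet{sv} and \citet{ll}, this has the following consequence.

\begin{corollary}[Range of Rates]\label{cor:range}
Let $n=1$ and $p=\lambda/\Tr\Lambda$. The rates $\rho$ of Kaczmarz systems with spectrum $\lambda$ fill exactly the interval
\[
\left[\lambda_{\max}\left(I-2\diag(p)+pp^T\right),\ 1-p_1\right].
\]
If $N$ is a power of two, Gauss-Seidel attains both endpoints, at $A=H\Lambda H^T$ and $A=\Lambda$ respectively. Here $H$ is the orthogonal Walsh--Hadamard matrix.
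\end{corollary}
\begin{proof}
For $n=1$, \eqref{eq:gamma} reads $\Gamma=I-2\diag(p)+pp^T$. By \eqref{eq:band} and \eqref{eq:fast}, every rate lies in the interval. For $0\le\beta\le1$, stack the sign system scaled by $\sqrt\beta$ on the diagonal system scaled by $\sqrt{1-\beta}$. The spectrum is unchanged, and $\T$ acts on diagonal matrices as $\beta\Gamma+(1-\beta)D$. This matrix is symmetric with nonnegative entries, so $\rho$ is its largest eigenvalue. That eigenvalue moves continuously between the endpoints.

For $A=H\Lambda H^T$, the rows in the eigenbasis are those of $H\Lambda^{1/2}$. Their sign patterns form a group under entrywise multiplication, and any two coordinates differ in some pattern. As in the proof of Theorem~\ref{thm:fast}, $\T$ preserves diagonal matrices. Since $P_{ii}=p_i$ for every row, it acts on them as $\Gamma$.
\end{proof}

\section{Examples}\label{sec:examples}

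\paragraph{The gain over the spectral gap.}
Let $\lambda_i=(i/N)^a$ for a fixed $a>0$, and let $n\le N/2$. Lemma~\ref{lem:diag}(b) gives $\tau_n=O(nN^{-a-1})$. The bound $(1-\tau_n)^k$ therefore needs at least order $N^{a+1}/n$ iterations to certify that the error has halved. The same lemma gives $d_i\le\exp(-n\lambda_i/(2N))$, so by \eqref{eq:band},
\[
\frac1N\,\E\norm{\Pi_k}_F^2\le\int_0^\infty\exp\Big(-\frac{nkx^a}{2N}\Big)\,dx=O\left(\Big(\frac{N}{nk}\Big)^{1/a}\right).
\]
Thus $O(N/n)$ iterations suffice on every system with this spectrum.

\paragraph{The factor two is optimal.}
Fix $n<N$, and let $v=\one/\sqrt N$. Run Gauss-Seidel on $A=I-(1-\epsilon)vv^T$ with $0<\epsilon<1$, a matrix of the type studied by \citet{tu}. Write $\tau=\tau_n$. By permutation symmetry, $v^TPv=\tau$ for every block, and $\T^k(I)=u_kvv^T+w_k(I-vv^T)$ with $u_k,w_k\in[0,1]$. Computing $v^T\T^{k+1}(I)v$ and the trace gives
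\[
u_{k+1}=(1-\tau)^2u_k+\tau(1-\tau)w_k,
\qquad
w_{k+1}=d_2w_k+\frac{\tau(1-\tau)}{N-1}(u_k-w_k).
\]
Since $d_2\le1-n/N$, we obtain
\[
w_k\le(1-1/N)^k+N\tau,\qquad 0\le u_k-(1-\tau)^{2k}\le N\tau+kN\tau^2.
\]
Let $\epsilon\to0$, so that $\tau\to0$, and take $k=\lceil t/\tau\rceil$ for a fixed $t>0$. Then $\E\norm{\Pi_k}_F^2\to e^{-2t}$. On the diagonal system with the same spectrum, the error after $\lceil ck\rceil$ iterations tends to $e^{-ct}$. No constant $c<2$ can therefore replace $2$ in \eqref{eq:band}.

\paragraph{The expected projector alone is not enough.}
Take $A=I$ and $n=N/2$, and choose uniformly between two fixed complementary blocks. The expected projector is $I/2$, as it is under volume sampling. Yet $\norm{\Pi_k}_F^2$ equals $N/2$ with probability $2^{1-k}$ and is zero otherwise. For fixed $k\ge2$ and large $N$, this violates both bounds of Theorem~\ref{thm:runs}, as well as the second-moment comparison in Theorem~\ref{thm:slow}(b).

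\section{Conclusion}

Under volume sampling, the eigenvalues computed by \citet{ebk} determine the mean-square error curve from an isotropic start up to a factor of two in the number of iterations. The diagonal system is the exact worst case, in all integer moments when the start is rotation invariant. The probabilities that it misses single indices and pairs of indices also bound the best case, through the matrix $\Gamma$.

The description of the best case is less complete than that of the worst. It concerns cumulative errors and asymptotic rates, and for $n>1$ we have shown it to be sharp only for Kaczmarz systems in the limit $\eta\to0$. Identifying the fastest system at a fixed iteration remains open.

\end{document}
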